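# How Good Are the Intermediate Solutions of Generalized Isotonic Recursive Partitioning?

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized isotonic recursive partitioning (GIRP) algorithm is often stopped early, because its intermediate solutions are isotonic and take few values. This paper determines how many splits are needed before an intermediate solution fits $n$ observations as well as the best isotonic function with $m$ values. Over all data and all partial orders, the answer is $\Theta(m\log(en/m))$ for the squared error, $\Theta(\sqrt{mn})$ for the absolute, Huber and $\epsilon$-insensitive losses, and $\Theta(n)$, already for $m=2$, for every $\ell_p$ loss with $1<p<\infty$ and $p\ne2$. Among smooth even losses, the first order holds exactly when the curvature is bounded away from zero and infinity, and the last holds in all other cases. The logarithmic order is attained for all $m$ at once by changing the order in which GIRP makes its splits. We also give a convergence rate that is valid for all convex losses.

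## 1 Introduction

Isotonic regression fits a response under the sole assumption that it increases with the covariates. Let $X$ be a nonempty partially ordered set with at most $n$ elements, and let $g\in\mathbb R^X$ be the response. A function $h\in\mathbb R^X$ is *isotonic* if $x\preceq y$ implies $h(x)\le h(y)$. Given a coordinate loss $\ell$ that is convex in its second argument, the problem is
$$
\text{minimize}\quad \mathcal J(h)=\sum\nolimits_{x\in X}\ell(g(x),h(x))\quad\text{over isotonic } h. \tag{1}
$$

Recursive partitioning solves (1) by fitting a constant, cutting $X$ along a best upper set, and repeating on the parts. It goes back to Maxwell and Muckstadt (1985) and Spouge et al. (2003). Luss et al. (2012) proved that its intermediate least-squares fits are isotonic, and proposed them as regularized models. The GIRP algorithm of Luss and Rosset (2014) and Painsky and Rosset (2016) extends this to convex losses. Won and Jung (2024) showed that nonunique fits can destroy isotonicity, and gave a corrected algorithm with binary splits.

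These results show that an intermediate solution is feasible. They do not bound its loss. The natural benchmark is *reduced* isotonic regression, the best isotonic fit with at most $m$ values (Schell and Singh, 1997; Haiminen et al., 2008; Hardwick and Stout, 2014; Gao et al., 2020). Luss and Rosset (2014, Section 2.5) remark that an intermediate model does not solve a global problem of this kind. The following example shows how far behind it can be.

**Example 1.1 (A late solution).** Take the Huber loss with $\delta=1$ and, on a chain of $2k+1$ points,
$$g=(2,0,4,0,\dots,2k,0,2k+2).$$
Each pair $(2j,0)$ is fitted optimally by the constant $1$, so $(1,\dots,1,2k+2)$ solves (1) with two values. On the suffix that starts with the response $2j$, the unique constant fit is $2j$, and the derivatives of the coordinate losses there are $(0,1,-1,1,\dots,1,-1)$. Removing the first pair therefore leaves a maximal upper set in the sense of Won and Jung (2024). Their algorithm may thus remove one pair at a time and reach the optimal loss only after $k$ splits.

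This particular delay is caused by ties in the cut problem. Under the tie-breaking rule of Section 2, one split suffices. Two questions remain: 1) How fast does the loss of the intermediate solutions converge? 2) How many splits are needed to match the best fit with $m$ values?

The goal of this paper is to answer both. For losses $\ell(a,b)=\rho(b-a)$, the worst-case answer to the second is as follows.

| loss $\rho$ | number of splits |
|---|---|
| squared error; any even loss with bi-Lipschitz derivative | $\Theta(m\log(en/m))$ |
| absolute, Huber, $\epsilon$-insensitive | $\Theta(\sqrt{mn})$ |
| $\ell_p$ with $1<p<\infty$, $p\neq2$; log-cosh; pseudo-Huber | $\Theta(n)$ |

The upper bounds hold on every partial order and lose no factor in the loss. The lower bounds hold on chains, in whatever order the splits are made. We know of no earlier answer to either question beyond termination within $n-1$ splits.

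Our analysis uses the description of solutions by their level sets (Hochbaum and Queyranne, 2003; Jordan et al., 2022; see also Chatterjee and Ghoshal, 2026). For the squared error, GIRP repeatedly splits the fitted values at their mean. This is the construction of Dubins (1968), whose Wasserstein error was studied by Bilgin et al. (2025). We also borrow two devices: the product potential in Radzik's (1992) analysis of Newton's method, and the counting of cells whose error indicator exceeds a threshold (Birman and Solomyak, 1967).

Section 2 describes the partition tree. Section 3 answers the first question. Section 4 proves the upper bounds for the second, and Section 5 gives examples that attain them.

## 2 Preliminaries

We assume that each $f_x=\ell(g(x),\cdot)$ is a finite convex function on $\mathbb R$ that attains its minimum. For $V\subset X$, let $F_V=\sum_{x\in V}f_x$, with left and right derivatives $F_V^-$ and $F_V^+$. Thus $F_V^-(s)\le F_V^+(s)\le F_V^-(t)$ for $s<t$. A *constant fit* on $V$ is a minimizer of $F_V$. We write $[h>t]$ for $\{x:h(x)>t\}$. An *upper set* of $S\subset X$ is a subset that contains every element of $S$ above any of its members. *Lower sets* are defined dually.

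**Definition 1 (GIRP tree).** The root is $X$, with *bracket* $I_X=\mathbb R$. A node $S$ with bracket $I_S=(\alpha,\beta)$ receives any constant fit $b=b_S$. Let
$$
c^-(S)=\max_{L}F_L^-(b),\qquad c^+(S)=\max_{U}\{-F_U^+(b)\},\qquad c(S)=\max\{c^-(S),c^+(S)\},
$$
where $L$ and $U$ range over the lower and upper sets of $S$. Take the *smallest* maximizers $L$ and $U$, and put $M=S\setminus(L\cup U)$.

If the *cut value* $c(S)$ is zero, then $S$ is a leaf. Otherwise $S$ is a *split node* with *threshold* $b$, and its children are the nonempty sets among $L,M,U$. The middle child $M$ is a leaf with fit $b$ and cut value zero. The children $L$ and $U$ receive the brackets $(\alpha,b)$ and $(b,\beta)$ and are treated recursively.

The smallest maximizers exist because the maximizers of an additive function on a lattice of sets are closed under intersection. They are found by a maximum flow computation (Picard, 1976). Definition 1 is the ternary rule of Painsky and Rosset (2016) with ties resolved in favor of $M$. For a differentiable loss and $M=\emptyset$, it is the binary rule of Luss and Rosset (2014) and Won and Jung (2024).

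We call the leaves *blocks*, and write $\theta_B$ for the fit of a block $B$. A node is *outer* if it is not a middle child. The width of its bracket is $w_S\in(0,\infty]$.

**Lemma 1.**

1. *If $S$ has bracket $(\alpha,\beta)$, then $F_V^-(\beta)>0$ for every nonempty upper set $V$ of $S$, and $F_V^+(\alpha)<0$ for every nonempty lower set, provided that the endpoint is finite. Hence $b_S\in I_S$.*
2. *For a block $B$, we have $F_V^+(\theta_B)\ge0$ for its upper sets and $F_V^-(\theta_B)\le0$ for its lower sets.*
3. *At a split node, $L$ and $U$ are disjoint proper subsets of $S$, and $F^+_{L\cup M}(b)\ge c(S)$ and $F^-_{M\cup U}(b)\le-c(S)$.*
4. *The cut value of a child is at most that of its parent.*

*Proof.* We prove one of each pair of dual statements. If $V$ is a nonempty upper set of $L$, then $L\setminus V$ is a smaller lower set of $S$, so $F_V^-(b)>0$. Lower sets of $L$ are lower sets of $S$. This gives part 1 by induction.

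The set $L\cap U$ is upper in $L$ and lower in $U$. If it were nonempty, then $0<F^-_{L\cap U}(b)\le F^+_{L\cap U}(b)<0$. Also $L\ne S$, since $F_S^-(b)\le0$.

For an outer block, part 2 says that $c(B)=0$. If $V$ is an upper set of $M$, then $U\cup V$ is an upper set of $S$, so $F_V^+(b)\ge0$. This proves part 2.

Now $F^+_{L\cup M}(b)\ge F_L^-(b)=c^-(S)$. Since $F_S^+(b)\ge0$, we also have $F^+_{L\cup M}(b)\ge-F_U^+(b)=c^+(S)$. This proves part 3.

Finally, let $V$ be a lower set of $L$. Both $F_V^-(b_L)$ and $-F^+_{L\setminus V}(b_L)$ are at most $F_V^+(b_L)$, and $F_V^+(b_L)\le F_V^-(b)\le c(S)$ because $b_L<b$. This proves part 4. ∎

**Definition 2 (Pruning).** A *pruning* $T$ is a set of split nodes that is closed under taking parents. It makes $|T|$ *splits*. Its *cells* are the maximal nodes not in $T$. The *intermediate solution* $\hat g_T$ equals $b_S$ on each cell $S$.

There are at most $2|T|+1$ cells, and $\hat g_T$ is isotonic by Lemma 1(1). Let $\theta$ be the function equal to $\theta_B$ on each block $B$. Distinct blocks have distinct fits, and each outer node satisfies $S=\{x:\theta(x)\in I_S\}$. The thresholds in $I_S$ are exactly those of the subtree rooted at $S$.

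For an isotonic $h$ and a block $B$,
$$
\sum_{x\in B}\big[f_x(h(x))-f_x(\theta_B)\big]=\int_{\theta_B}^\infty F^+_{B\cap[h>t]}(t)\,dt+\int_{-\infty}^{\theta_B}\big\{-F^-_{B\cap[h<t]}(t)\big\}\,dt. \tag{2}
$$
Both integrands are nonnegative by Lemma 1(2). Hence $\theta$ solves (1). We call $\mathcal E(h)=\mathcal J(h)-\mathcal J(\theta)$ the *excess* of $h$.

**Remark 1.** Won and Jung (2024) allow any optimal cut and restrict the constant fit. Lemma 1 shows that one may instead restrict the cut and allow any constant fit, including theirs.

Put $\varphi_B(t)=F_B(t)-F_B(\theta_B)\ge0$ and $E(S)=\sum_{B\subset S}\varphi_B(b_S)$. Then $\mathcal E(\hat g_T)$ is the sum of $E(S)$ over the cells, and it does not increase as $T$ grows.

For $B\subset L$ we have $\varphi_B(b)\le F_B^-(b)(b-\theta_B)$, and the nonnegative numbers $F_B^-(b)$ sum to $c^-(S)$. The dual statement holds on $U$. By Lemma 1(3), $b$ lies between the extreme values of $\theta$ on $S$. Therefore
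$$
E(S)\le c(S)R_S\le c(S)w_S,\qquad R_S=\max_S\theta-\min_S\theta . \tag{3}
$$

The thresholds of a nonempty pruning cut $\mathbb R$ into open intervals, which we call its *gaps*. By induction on $|T|$, each gap is a part $(\alpha,b_S)$ or $(b_S,\beta)$ of the bracket of some $S\in T$ that has no child in $T$ on that side. For $\gamma>0$, the set $T_\gamma=\{S:c(S)\ge\gamma\}$ is a pruning by Lemma 1(4). The next lemma will limit its size.

**Lemma 2.** *Suppose $T_\gamma\neq\emptyset$. For each of its gaps $(s,t)$ there is a union of blocks $P$ such that either $s<\theta\le t$ on $P$ and $F_P^+(t)\ge\gamma$, or $s\le\theta<t$ on $P$ and $F_P^-(s)\le-\gamma$.*

*Proof.* Take $P=L\cup M$ for a gap $(\alpha,b_S)$ and $P=M\cup U$ for a gap $(b_S,\beta)$. Apply Lemma 1(3). ∎

## 3 Convergence of the intermediate solutions

Luss and Rosset (2014) always split the cell with the largest cut value. Let $\hat g_k$ be the result of $k$ such splits, or $\theta$ if the tree is exhausted earlier. The following theorem bounds the cost of stopping by the cost of slightly translating the solution.

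**Theorem 1.** *Let $R=R_X$ and $z=2R/(k+2)$. Then*
$$\mathcal E(\hat g_k)\le\mathcal E(\theta+z\mathbf 1)+\mathcal E(\theta-z\mathbf 1).$$

*Proof.* Let $\gamma$ be the largest cut value of a current cell. We may assume $\gamma>0$. The values of $\theta$ on different cells span disjoint intervals, so (3) gives $\mathcal E(\hat g_k)\le\gamma R$.

By Lemma 1(4), the $k$ nodes already split have cut values at least $\gamma$. So $T_\gamma$ has at least $k+1$ nodes and at least $k+2$ gaps. Let $u_i$ be the length of the part of the $i$th gap inside $[\min\theta,\max\theta]$, so that $\sum_iu_i=R$. Let $P_i$ be given by Lemma 2. If $P_i$ is of the first kind, then
$$
\sum_{B\subset P_i}\varphi_B(\theta_B+z)=\int_0^z\sum_{B\subset P_i}F_B^+(\theta_B+u)\,du\ge\gamma(z-u_i),
$$
since the integrand is nonnegative and is at least $\gamma$ for $u\ge u_i$. For the second kind, the same bound holds for $\sum\varphi_B(\theta_B-z)$. Sets of the same kind are disjoint. Hence
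$$\mathcal E(\theta+z\mathbf 1)+\mathcal E(\theta-z\mathbf 1)\ge\gamma\{(k+2)z-R\}=\gamma R. \qquad ∎$$

**Corollary 1.** *If every $f_x'$ is $1$-Lipschitz, then $\mathcal E(\hat g_k)\le4nR^2/(k+2)^2$. If every $f_x$ is $1$-Lipschitz, then $\mathcal E(\hat g_k)\le4nR/(k+2)$.*

*Proof.* In the two cases, $\varphi_B(\theta_B\pm z)$ is at most $|B|z^2/2$ and $|B|z$, respectively. ∎

**Remark 2.** The first case includes the squared and Huber losses. The second includes the absolute, $\epsilon$-insensitive and hinge losses. These are the familiar rates for rounding to a uniform grid (see, e.g., Bach, 2018), although GIRP does not control the spacing of its thresholds. For the squared and absolute losses and $n\gg k$ equally spaced increasing responses, no function with $2k+1$ values has excess of smaller order.

## 4 Matching the best fit with $m$ values

Let $\Delta_m$ be the least excess of an isotonic function with at most $m$ values. It is attained, since the values may be clipped to an interval containing a minimizer of each $f_x$.

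**Definition 3 (Matching number).** Let $\ell(a,b)=\rho(b-a)$, where $\rho$ is even, convex and nonconstant. The *matching number* $K_\rho(n,m)$ is the least $k$ such that every GIRP tree on at most $n$ observations has a pruning $T$ with $|T|\le k$ and $\mathcal E(\hat g_T)\le\Delta_m$.

Our main result determines its order. The implied constants depend only on $\rho$.

**Theorem 2.** *Let $2\le m\le n$.*

*(a) If $\rho$ is differentiable and the difference quotients of $\rho'$ are bounded away from $0$ and $\infty$, then $K_\rho(n,m)=\Theta(m\log(en/m))$.*

*(b) If $\rho$ is a Huber loss, or $\rho(u)=\max\{0,|u|-\epsilon\}$ with $\epsilon\ge0$, then $K_\rho(n,m)=\Theta(\sqrt{mn})$.*

*(c) If $\rho$ is differentiable, is twice continuously differentiable on $(0,\infty)$, and is not covered by (a), then $\lfloor n/2\rfloor-2\le K_\rho(n,m)\le n-1$.*

The upper bound in (c) holds because the whole tree has at most $n-1$ splits. Theorems 3 and 4 give the other two upper bounds. The lower bounds are proved in Section 5.

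### 4.1 Losses with bounded curvature

In this subsection we assume, after scaling the loss, that
$$
t-s\le f_x'(t)-f_x'(s)\le\kappa(t-s)\qquad(s<t,\ x\in X).
$$
The symbol $\lesssim$ hides constants that depend only on $\kappa$.

At a split node, $F_S'(b)=F_M'(b)=0$. Hence $c(S)=F_L'(b)=-F_U'(b)$, and both outer children exist. Each outer child $P$ has $F_P'(b_P)=0$, so
$$
|P|\,|b_P-b_S|\le c(S)\le\kappa|P|w_P. \tag{4}
$$
Each block $B\subset S$ has $|b-\theta_B|\le|F_B'(b)|\le c(S)$, so $R_S\le2c(S)$. By (3),
$$
E(S)\le\pi(S):=c(S)\min\{w_S,2c(S)\},
$$
where $\pi=0$ on blocks. The number $\pi(S)$ is available as soon as the cut problem for $S$ is solved, and it does not increase from parent to child. Consider the following rule.

> **(LP)** Always split a cell with the largest value of $\pi$.

This rule does not depend on $m$, yet it competes with every $m$.

**Theorem 3.** *There is a constant $C=C(\kappa)$ with the following property. Let $1\le m\le n$, $\mu=m\log(en/m)$ and $k\ge C\mu$. After $k$ splits by rule (LP), or at termination if that comes earlier, the excess is at most $C(\mu/k)^2\Delta_m$.*

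The proof needs two lemmas. The first shows that an unbalanced path must lose its cut value quickly.

**Lemma 3.** *Let $S_0,\dots,S_p$ be split nodes, each a child of the preceding one. Then*
$$p\lesssim1+\log\frac{c(S_0)|S_0|}{c(S_p)|S_p|}.$$

*Proof.* It suffices to show that $p<2\kappa+4$ whenever the ratio is at most $2$. Write $c_0=c(S_0)$. In that case $c(S_i)\ge c_0/2$ and $|S_i|\ge|S_0|/2$ for all $i$. By (4), the thresholds on the path lie in an interval of length $2pc_0/|S_0|$.

Consider the outer siblings $P$ of $S_1,\dots,S_p$, and discard the first lower one and the first upper one. At least $p-2$ remain. Their brackets are disjoint and have both endpoints among the thresholds on the path. Their sizes sum to at most $|S_0|/2$. By (4) and the Cauchy–Schwarz inequality,
$$
(p-2)\sqrt{c_0/(2\kappa)}\le\sum_P\sqrt{|P|w_P}\le\sqrt{pc_0}.
$$
This implies $p<2\kappa+4$. ∎

Fix $\tau>0$. Call $S$ *active* if $\pi(S)>\tau$, and put $A(S)=|S|w_S^2/\tau$. By (4), an active node with a bounded bracket satisfies
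$$
\tau/w_S<c(S)\le\kappa|S|w_S,\qquad\text{and so}\qquad |S|>\tau/(\kappa w_S^2).
$$
In particular $\kappa A(S)>1$. Widths decrease along a path, so the ratio in Lemma 3 for a path of active nodes is at most $(\kappa A(S_0))^2$. Thus
$$
\text{a descending path of active nodes from } S \text{ has} \lesssim1+\log(\kappa A(S))\text{ nodes.} \tag{5}
$$

**Lemma 4.** *The subtree rooted at an outer node $Q$ with $w_Q<\infty$ has $\lesssim A(Q)^{1/3}$ active nodes.*

*Proof.* Write $A=A(Q)$. For $j\ge0$, let class $j$ consist of the active nodes of the subtree with $2^{-j-1}w_Q<w_S\le2^{-j}w_Q$. A node has at most one child in its own class, so the class is a union of paths. Their top nodes are pairwise disjoint, number fewer than $2^{j+1}$, and satisfy $\sum A(S)\le4^{-j}A$.

By (5) and $\kappa A(S)>1$, the path with top $S$ has $\lesssim\min\{A(S)^{1/4},A(S)\}$ nodes. By Hölder's inequality, class $j$ has $\lesssim\min\{2^{j/4}A^{1/4},4^{-j}A\}$ nodes. Sum the first bound over $2^j\le A^{1/3}$ and the second over the remaining $j$. ∎

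*Proof of Theorem 3.* Let $h$ attain $\Delta=\Delta_m$. By Lemma 1(2), each integrand in (2) is at least $|t-\theta_B|$ times the size of the set involved. Hence $\sum_x(h(x)-\theta(x))^2\le2\Delta$. If $\Delta=0$, then $\theta=h$ and the tree has at most $m-1$ splits. So assume $\Delta>0$. We claim that, for every $y\ge1$ and $\tau=\Delta/(\mu y^3)$,
$$
\text{the number of active nodes is at most }C_0\mu y, \tag{6}
$$
where $C_0=C_0(\kappa)\ge1$.

The claim implies the theorem. Indeed, take $y=k/(C_0\mu)$. The active nodes form a pruning with at most $k$ splits, and (LP) splits them before any other node. This pruning has at most $3k$ cells, each with $E(S)\le\tau$. Its excess is at most $3k\tau=3C_0^3(\mu/k)^2\Delta$.

To prove (6), let $\lambda=\sqrt{\Delta/m}$. At most $2m$ observations have $|h(x)-\theta(x)|\ge\lambda$. Let $Z$ consist of their values $\theta(x)$ and the values of $h$, and let $d(t)=\operatorname{dist}(t,Z)$. Then $|Z|\le3m$, and $d(\theta(x))<\lambda$ for all $x$. Define
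$$
v(t)=d(t)+\sqrt{\Delta/n},\qquad W(S)=\sum_{x\in S}v(\theta(x))^2,\qquad\nu(S)=\int_{I_S}\frac{dt}{v(t)}.
$$
Then
$$
W(X)\le6\Delta=6\tau\mu y^3,\qquad\int_{\{d<\lambda\}}\frac{dt}{v(t)}\le6m\log\big(1+\sqrt{n/m}\big)\le6\mu. \tag{7}
$$

Mark the points $z$ and $z\pm\lambda$ for $z\in Z$, and the midpoints of consecutive points of $Z$. There are at most $12m$ marks. An outer node is *marked* if its bracket contains a mark, and *unmarked* otherwise. The bracket of an unmarked node contains a value of $\theta$. It therefore lies in $\{d<\lambda\}$ and has width at most $\lambda$, and $v$ is affine on it with slope $\pm1$.

*Marked nodes.* The sets of marks in the brackets are nested or disjoint, so at most $24m$ different nonempty sets occur. The active nodes with a given set of marks form a path $S_0,\dots,S_p$. Put $s=|S_0\setminus S_p|$.

If $p\ge1$, the outer sibling of $S_1$ is unmarked, so $c(S_0)\le\kappa s\lambda$ by (4). Also $2c(S_p)^2>\tau$ and $|S_0|/|S_p|\le1+s$. Lemma 3 gives
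$$
p+1\lesssim1+\log(1+s)+\log(\lambda^2/\tau),\qquad\text{where }\lambda^2/\tau=y^3\log(en/m).
$$
The sets $S_0\setminus S_p$ of different paths are disjoint, because $S_i$ is the smallest marked node containing any $x\in S_i\setminus S_{i+1}$. By concavity of the logarithm, there are $\lesssim\mu+m\log y\lesssim\mu y$ marked active nodes.

*Short nodes.* Call an unmarked node *short* if $\nu(S)\le1$, and *long* otherwise. On the bracket of a short node, $v$ varies by a factor of at most $e$. Thus $w_S\le e\,\nu(S)\inf_{I_S}v$ and $A(S)\le e^2\nu(S)^2W(S)/\tau$. For a family of pairwise disjoint short nodes, Hölder's inequality and (7) give
$$
\sum A(S)^{1/3}\lesssim\Big(\sum\nu(S)\Big)^{2/3}\Big(\sum W(S)/\tau\Big)^{1/3}\lesssim\mu y. \tag{8}
$$
By Lemma 4, their subtrees contain $\lesssim\mu y$ active nodes. This accounts for the maximal unmarked nodes that are short.

*Long nodes.* By (7), a family of pairwise disjoint long nodes has at most $6\mu$ members. Let $Q$ be a maximal unmarked node that is long. By symmetry, suppose that $v$ increases on $I_Q=(\alpha,\beta)$. Let $S_0=Q$, let $S_{i+1}$ be the upper child of $S_i$, and let $S_0,\dots,S_{p-1}$ be the active nodes on this path.

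Since $w_Q\le v(\beta)=e^{\nu(Q)}v(\alpha)$, we have $A(Q)\le e^{2\nu(Q)}W(Q)/\tau$. By (5),
$$p\lesssim1+\nu(Q)+(W(Q)/\tau)^{1/3}.$$
By Hölder's inequality and (7), these bounds sum over $Q$ to $\lesssim\mu y$.

Every other active node below $Q$ lies in the subtree of the lower child $P_i$ of some $S_i$ with $i<p$. The bracket of $P_i$ is $(b_{i-1},b_i)$, where $b_i=b_{S_i}$ and $b_{-1}=\alpha$. Put $e_i=\sum_{B\subset S_i}\varphi_B(b_{i-1})$. Strong convexity gives
$$
\tfrac12|P_i|(b_i-b_{i-1})^2\le F_{S_i}(b_{i-1})-F_{S_i}(b_i)=e_i-E(S_i)\le e_i-e_{i+1}.
$$
Moreover, $e_0\le\frac\kappa2\sum_{x\in Q}(\theta(x)-\alpha)^2\le\frac\kappa2W(Q)$. Hence $\sum_iA(P_i)\le\kappa W(Q)/\tau$.

The nodes $P_i$, taken over all $Q$, are pairwise disjoint. The short ones satisfy (8). The long ones number at most $6\mu$, so they satisfy
$$\sum A(P_i)^{1/3}\le(6\mu)^{2/3}(6\kappa\mu y^3)^{1/3}\lesssim\mu y.$$
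Lemma 4 completes the proof of (6). ∎

### 4.2 The Huber and $\epsilon$-insensitive losses

These losses have no lower bound on their curvature. Integrality of their slopes takes its place. Scale the Huber loss so that $\delta=1$, which makes $\rho'(u)=\max\{-1,\min\{u,1\}\}$. For $u>0$, let $\psi(u)=\min\{u,1\}$ for the Huber loss and $\psi(u)=1$ for the $\epsilon$-insensitive loss. Let $\Psi(u)=\int_0^u\psi$, so that $u\psi(u)\le2\Psi(u)$.

For every $V\subset X$ and $u>0$,
$$
F_V^+(t)>0\ \Rightarrow\ F_V^-(t+u)\ge\psi(u),\qquad F_V^-(t)<0\ \Rightarrow\ F_V^+(t-u)\le-\psi(u). \tag{9}
$$
For the $\epsilon$-insensitive loss this holds because $F_V^\pm$ is integer-valued. For the Huber loss, $F_V'$ is continuous and piecewise linear with integer slopes, and it equals an integer wherever it is locally constant. Its slope is therefore at least $1$ while $0<|F_V'|<1$.

In the other direction, $|F_B^\pm(t)|\le|B|\psi(u)$ for a block $B$ whenever $|t-\theta_B|\le u$. So the set $P$ that Lemma 2 assigns to a bounded gap $(s,t)$ of $T_\gamma$ satisfies
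$$
\gamma\le|P|\,\psi(t-s). \tag{10}
$$
For fixed $\gamma$, each observation belongs to at most two of these sets.

A block can have many optimal values, so moving it away from $\theta_B$ need not cost anything. The next lemma finds enough blocks for which it does.

**Lemma 5.** *To the bounded gaps $(s,t)$ of the whole tree one can assign distinct blocks $B$ such that $s\le\theta_B\le t$ and $F_B^-(s)<0<F_B^+(t)$. If all values of an isotonic $h$ are at distance at least $u>0$ from $[s,t]$, then the left side of (2) for this block is at least $\Psi(u)$.*

*Proof.* By symmetry, let the gap be $(b_S,\beta)$. The upper set $U$ of $S$ is then a block or is empty. Take $B=U$ in the first case and $B=M$ in the second. No middle block is used twice, since $L$ and $U$ are not both empty.

In both cases $B$ is an upper set of $S$. By Lemma 1(1), $F_V^+(t)>0$ for each nonempty upper set $V$ of $B$. Also $F_B^-(s)<0$, by Lemma 1(1) in the first case and Lemma 1(3) in the second.

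If $V=B\cap[h>t]$ is nonempty, then $B\cap[h>t']=V$ for $t<t'<t+u$. By (9), the first integral in (2) is at least $\Psi(u)$. Otherwise $h\le s-u$ on $B$, and the second integral is at least $\Psi(u)$. ∎

**Theorem 4.** *For the Huber and $\epsilon$-insensitive losses, $K_\rho(n,m)\le56\sqrt{mn}$. If $\Delta_m=0$, the whole tree has at most $2m+1$ splits.*

*Proof.* Let $h$ attain $\Delta=\Delta_m$, and let $Z$ be its set of values. If $\Delta=0$, Lemma 5 shows that each component of $\mathbb R\setminus Z$ contains at most one threshold. This proves the last assertion.

Let $\Delta>0$ and $r=\sqrt{n/m}$. Define $\lambda>0$ by $34mr\,\Psi(\lambda)=\Delta$, and let $N=\{t:\operatorname{dist}(t,Z)\le\lambda\}$. The complement of $N$ has at most $m+1$ components. By Lemma 5, it contains at most $34mr+m+1\le36mr$ thresholds of the whole tree.

Begin with the pruning $T_\gamma$, where $\gamma=r\psi(\lambda)$. Partition $N$ into at most $m$ intervals of length at most $2\lambda$. By (10), a gap of $T_\gamma$ with both endpoints in one such interval has $|P|\ge r/2$. There are at most $4n/r=4mr$ such gaps, so $T_\gamma$ has at most $5mr$ thresholds in $N$.

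We now treat each outer cell $Q$ of $T_\gamma$ according to its bracket.

- If $I_Q\subset N$, leave $Q$ as it is. By (3), these cells have total excess at most $2m\lambda\gamma\le4mr\,\Psi(\lambda)$.
- If $I_Q\cap N=\emptyset$, split $Q$ completely. This leaves no excess and uses only thresholds outside $N$.
- Otherwise, $I_Q$ contains a boundary point of $N$. There are at most $2m$ such cells. Split all the nodes of the subtree of $Q$ that have cut value at least $\psi(\lambda)$, and let $J_Q$ be their number.

To bound $J_Q$, choose $u>0$ with $\psi(u)=\psi(\lambda)$. Take $u=\min\{\lambda,1\}$ for the Huber loss. For the $\epsilon$-insensitive loss, take $u$ smaller than the distance between any two thresholds.

Two consecutive thresholds in $I_Q$ that lie below $b_Q-u$ give, by Lemma 5 and (9), a block $B$ in the lower child of $Q$ with $F_B^-(b_Q)\ge\psi(\lambda)$. Over all blocks of that child, these derivatives are nonnegative and sum to $c^-(Q)<r\psi(\lambda)$. So $I_Q$ has at most $r+1$ thresholds below $b_Q-u$. Likewise it has at most $r+1$ above $b_Q+u$.

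For the $\epsilon$-insensitive loss, only $b_Q$ remains. For the Huber loss, consider the gaps of $T_{\psi(\lambda)}$ with both endpoints in $I_Q\cap[b_Q-u,b_Q+u]$. Each has $u\le|P|(t-s)$ by (10). Their lengths sum to at most $2u$, and the sizes $|P|$ sum to at most $2|Q|$. By the Cauchy–Schwarz inequality, there are at most $2\sqrt{|Q|}$ of them. In both cases $J_Q\le2r+3+2\sqrt{|Q|}$, and hence
$$
\sum_Q(J_Q+1)\le12mr+2\sqrt{2mn}\le15mr .
$$

These splits leave at most $15mr$ outer cells $S$, each with $c(S)<\psi(\lambda)\le1$. For the $\epsilon$-insensitive loss, $c(S)$ is an integer, so $E(S)=0$. For the Huber loss, the slope property that gave (9) also gives $\varphi_B(b_S)\le F_B'(b_S)^2/2$ for $B\subset S$. Hence $E(S)\le c(S)^2\le2\Psi(\lambda)$.

The final pruning makes at most $(36+5+15)mr=56\sqrt{mn}$ splits. Its excess is at most $(4+30)mr\,\Psi(\lambda)=\Delta$. ∎

**Remark 3.** Example 1.1 shows that both assertions of Theorem 4 fail for binary splits with arbitrary tie-breaking. Unlike Theorem 3, Theorem 4 does not supply a rule for choosing the next split. The best pruning of each size can be found by dynamic programming once the tree is built.

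## 5 Worst-case examples

All the examples are chains made of consecutive *groups*, with nonincreasing responses within each group. No split cuts a group. Indeed, the last element $x$ of $L$ has $f_x^-(b)>0$ by minimality. A successor in the same group would also have a positive left derivative, contradicting the optimality of $L$. The argument for $U$ is dual.

It follows that $\theta$ is constant on groups. If the groups have increasing constant fits, then these fits solve (1).

**Definition 4 (Trap).** Let $k\ge2$. A *$k$-trap* is a chain of groups $G_0,\dots,G_k$ with constant fits $t_0<0<t_1<\dots<t_k$, unique except possibly for $t_0$, that satisfies
$$
F^+_{G_0\cup\dots\cup G_j}(t_{j-1})<0\qquad(2\le j\le k) \tag{11}
$$
and $D\ge2D'>0$, where
$$D=F_{G_0}(0)-F_{G_0}(t_0),\qquad D'=\sum_{j=1}^k\big[F_{G_j}(t_k)-F_{G_j}(t_j)\big].$$

**Lemma 6.** *In a $k$-trap, $\Delta_2\le D'$, while every pruning with fewer than $k-1$ splits has excess at least $D$.*

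*Proof.* Fitting $t_0$ on $G_0$ and $t_k$ elsewhere gives excess $D'$. Let $S_j=G_0\cup\dots\cup G_j$. For $j\ge2$, (11) shows that the fit on $S_j$ exceeds $t_{j-1}>0$. The groups $G_0,\dots,G_{j-1}$ have positive left derivatives there, so the lower child of $S_j$ is $S_{j-1}$. Thus $G_0$ receives a positive fit until all of $S_k,\dots,S_2$ have been split. ∎

The three regimes of Theorem 2 differ in how many observations a trap takes.

**Example 5.1 (Bounded curvature).** Let $a=\lceil4\kappa\rceil$. Put $\omega_0=1$ and $t_0=-1$, and put $\omega_j=a^{2k+j}$ and $t_j=ja^{-2k}$ for $1\le j\le k$. Suppose that $F_{G_j}'$ vanishes at $t_j$ and has difference quotients in $[\omega_j,\kappa\omega_j]$ on $[-1,1]$. The left side of (11) is then at most
$$
2\kappa+\kappa\sum_{i=1}^{j-1}a^i(j-1-i)-a^j\le2\kappa+\kappa a^{j-1}-a^j<0.
$$
Moreover $D\ge\frac12$, and $D'\le\frac\kappa2a^{-k}\sum_{l\ge1}l^2a^{-l}\le\frac\kappa2a^{-k}$. So the groups form a $k$-trap.

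In case (a), scale the loss as in Section 4.1 and let $G_j$ consist of $\omega_j$ responses equal to $t_j$. This trap has at most $a^{3k+1}$ observations.

**Example 5.2 (Unbounded curvature ratio).** In case (c), two observations can imitate each weight $\omega_j$. Take $\kappa=2$ and $a=8$ in Example 5.1. The range of $\rho''$ on $(0,\infty)$ is an interval other than $\{0\}$, with infimum $0$ or supremum $\infty$. It therefore contains $[\sigma,2\omega_k\sigma]$ for some $\sigma>0$.

Choose $r_j>0$ with $\rho''(r_j)=\frac32\sigma\omega_j$. Then choose $\eta>0$ so small that, for all $j$, we have $\sigma\omega_j\le\rho''\le2\sigma\omega_j$ on $[r_j-2\eta,r_j+2\eta]\subset(0,\infty)$. Let $G_j$ have the responses
$$(\eta t_j+r_j,\ \eta t_j-r_j).$$
The function $t\mapsto F_{G_j}(\eta t)/(2\sigma\eta^2)$ is symmetric about $t_j$, and its second derivative lies in $[\omega_j,2\omega_j]$ on $[-1,1]$. Definition 4 is invariant under this rescaling. We obtain a $k$-trap with $2k+2$ observations and $D/D'\ge8^k/2$.

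**Example 5.3 (Robust losses).** In case (b), rescale so that $\delta=1$ or $\epsilon<1$. Then $\rho'(u)=\operatorname{sign}u$ for $|u|\ge1$. Let $G_0$ have the responses $(-H+2,-H,-H-2)$, with $t_0=-H$. For $1\le j\le k$, let $G_j$ have $k$ responses equal to $2k+3$, followed by $k+1$ responses equal to $2j$.

For $t\le2k+2$ we have $F_{G_j}^\pm(t)=(k+1)\rho^\pm(t-2j)-k$. This is at most $1$, and it equals $-(2k+1)$ for $t\le2j-1$. The fit $t_j$ is unique and lies in $[2j,2j+1)$. So the left side of (11) is at most $3+(j-1)-(2k+1)<0$. Also $D'\le2k^2$, while $D\to\infty$ as $H\to\infty$. For large $H$ we obtain a $k$-trap with $2k^2+k+3$ observations.

*Proof of the lower bounds in Theorem 2.* Part (c) follows from Example 5.2 with $k=\lfloor n/2\rfloor-1$, Lemma 6, and $\Delta_m\le\Delta_2$. For $n\le5$ there is nothing to prove.

For (a) and (b), let $m'$ be the largest power of two not exceeding $m/2$. Concatenate $m'$ copies of the trap, translating the responses of the $i$th copy by $i\Lambda$. We claim that, for large $\Lambda$, a node $S$ made of an even number of consecutive copies is split into its two halves.

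In case (a), let $z$ be the mean of the translations in $S$. The untranslated responses lie in $[-1,1]$ and $\rho'$ is odd, so $|F_S'(z)|\le\kappa|S|$. Hence $|b_S-z|\le\kappa$, and $b_S$ lies strictly between the responses of the two halves.

In case (b), $F_S^+$ is negative below the largest response of the lower half. Indeed, each observation of the upper half contributes $-1$ there, each of the lower half contributes at most $1$, and one of the latter contributes at most $0$. So $b_S$ is at least that response, and each group of the lower half has a positive left derivative at $b_S$. Symmetrically, $b_S$ is at most the smallest response of the upper half, and each group of that half has a negative right derivative at $b_S$. This proves the claim.

Each copy is therefore a node of the tree. We have $\Delta_m\le m'D'\le m'D/2$. By Lemma 6, a pruning with excess at most $\Delta_m$ makes at least $k-1$ splits in each of at least $m'/2$ copies.

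If $n/m$ exceeds a suitable constant, we can take $k$ of order $\log(en/m)$ in case (a), and of order $\sqrt{n/m}$ in case (b). Otherwise both claimed bounds have order $m$. In that case, take $m$ widely spaced increasing responses. Then $\Delta_m=0$ and every solution has $m$ values, so at least $(m-1)/2$ splits are needed. ∎

**Remark 4.** For differentiable losses, $M$ is empty at every split used in this proof. These lower bounds therefore hold for the binary algorithms of Luss and Rosset (2014) and Won and Jung (2024) as well.

The last example shows that Theorem 3 needs a change in the order of the splits.

**Example 5.4 (The largest-cut order).** Let $\rho(u)=u^2/2$ and let $q$ be a power of two. On a chain, take the responses $1/q,2/q,\dots,1,H,H+\sqrt q$, with $H$ large. Then $\Delta_3\le q/24$. The first split isolates the last two points, which form a node with excess $q/4$ and cut value $\sqrt q/2$.

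The first $q$ points are halved repeatedly, and a node with $s\ge2$ of them has cut value $s^2/(8q)$. The largest-cut order first splits all such nodes with $s>2q^{3/4}$. It thus needs $\Omega(q^{1/4})$ splits to match the best fit with three values, whereas (LP) needs $O(\log q)$.

## 6 Conclusion

The intermediate solutions of GIRP converge at the rate of a uniform grid under any convex loss. Their ability to compete with reduced isotonic regression depends sharply on the loss. With bounded curvature, a logarithmic factor in the number of splits is necessary and sufficient. With the Huber and absolute losses, the factor is $\sqrt{n/m}$. With any other $\ell_p$ loss, $1<p<\infty$, the excess can remain exponentially larger than that of a two-valued fit for about $n/2$ splits.

These results concern the training loss and do not by themselves bound the prediction error. We also leave open whether the bound of Theorem 4 can be attained by a rule that chooses each split from the cuts already computed.
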